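# Robust combinatorial optimization with $s$ knapsack constraints: $2^{O(s)}\log n$ nominal problems on average over the budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider min max robust problems with $n$ binary variables whose uncertainty polytope is given by bounds and $s$ knapsack constraints. Poss (2018) solves them exactly through a list of $O(s^sn^s)$ nominal problems. We give a deterministic exact algorithm that solves only part of this list. For every feasibility set and all real costs, deviations and weights, that part contains $2^{O(s)}\log n$ problems on average over the right-hand sides of the knapsack constraints. For integer weights, the same holds on average over the integer right-hand sides. The algorithm needs an exact nominal solver and a preprocessing step that is polynomial for constant $s$. For algorithms that use the solver as a black box, we show that the logarithmic factor, the exponential dependence on $s$ and the averaging are each necessary. We also apply the result to extended knapsack sets and to an ellipsoid with upper bounds.

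*Keywords:* robust optimization, combinatorial optimization, average-case analysis, oracle complexity, cap coverings

## 1. Introduction

A robust combinatorial problem can sometimes be solved by calling an algorithm for its deterministic version several times. The number of calls then measures the computational cost of robustness. This paper studies that number for knapsack uncertainty.

Let $N=\{1,\dots,n\}$ with $n\ge 2$, and let $\mathcal X\subseteq\{0,1\}^n$ be non-empty. The *nominal problem* $CO$ minimizes a linear function over $\mathcal X$. Given costs $c\in\mathbb R^n$, deviations $d\in\mathbb R^n_+$ and an uncertainty set $\mathcal U$, its robust counterpart is

$$CO_d(\mathcal U)\qquad Z^*=\min_{x\in\mathcal X}\Big(c^Tx+\max_{\xi\in\mathcal U}\sum_{i\in N}\xi_id_ix_i\Big).$$

The first reduction to the nominal problem concerns $\mathcal U_\Gamma=\{\xi\in[0,1]^n:\sum_i\xi_i\le\Gamma\}$ and is due to Bertsimas and Sim.

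**Theorem 1** ([1]). *An optimal solution to $CO_d(\mathcal U_\Gamma)$ can be obtained from $n+1$ nominal problems.*

Poss [2] generalized this result to

$$\mathcal U_{knap}(b)=\Big\{\xi\in\mathbb R^n:\ \sum_{i\in N}a_i\xi_i\le b,\ 0\le\xi\le\bar\xi\Big\},$$

where the columns $a_i$ and the *budget vector* $b$ belong to $\mathbb R^s_+$. Let $\Theta$ be the set of vectors $\theta\in\mathbb R^s_+$ that satisfy $s$ linearly independent equations among $a_i^T\theta=d_i$ $(i\in N)$ and $\theta_j=0$ $(1\le j\le s)$. Define

$$\varphi_i(\theta)=\bar\xi_i\max(0,d_i-a_i^T\theta).$$

Let $x^\theta$ be an optimal solution to the nominal problem with costs $c_i+\varphi_i(\theta)$, and set

$$G(\theta)=b^T\theta+\sum_{i\in N}(c_i+\varphi_i(\theta))x_i^\theta .$$

**Theorem 2** ([2, Theorem 3]). *We have $Z^*=\min_{\theta\in\Theta}G(\theta)$, and $x^\theta$ is optimal for $CO_d(\mathcal U_{knap}(b))$ whenever $\theta$ attains this minimum. Hence $|\Theta|\le\binom{n+s}{s}=O(s^sn^s)$ nominal problems suffice.*

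Smaller counts are known in special cases. For integer $\Gamma$, the count in Theorem 1 was lowered to $n-\Gamma+2$ in [3] and to $\lceil (n-\Gamma)/2\rceil+1$ in [4]. Goerigk and Lendl [5] need $2^s$ nominal problems when the constraints bound the total cost increase on $s$ disjoint sets of items. For fixed $s$ and fixed accuracy, Elbassioni [6] obtains an approximate solution with a number of calls logarithmic in $n$ and in the range of the data.

The closest works to ours skip elements of $\Theta$ adaptively when $s=1$. They are the divide-and-conquer method of Hansknecht, Richter and Stiller [7] and the branch-and-bound algorithm of Büsing, Gersing and Koster [8]. Both report large savings in experiments. We know of no proved bound $o(n^s)$ for exact solution and general data, in the worst case or on average.

We prove such a bound by averaging over the $s$ budgets only. The set $\mathcal X$ and the data $c,d,a,\bar\xi$ remain arbitrary. Random budgets have been studied for submodular maximization by Rubinstein and Zhao [9], whereas the smoothed analysis of Beier and Vöcking [10] perturbs the coefficients of the variables.

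**Our contributions.** In Section 2 we strengthen Theorem 2. Our algorithm is exact for every $b$ and only solves nominal problems from the list of Theorem 2. When $b$ is uniformly distributed between zero and the total weight of the items, it solves
$$2^{O(s)}\log n$$
of them in expectation. The bound does not depend on the magnitude or the precision of the data. It is multiplied by at most $\rho$ when the density of $b$ is at most $\rho$ times the uniform density, and it holds for integer budgets when the weights are integer. In particular, the $n+1$ problems of Theorem 1 become $O(\log n)$ on average over $\Gamma\in\{0,\dots,n\}$.

Section 3 gives lower bounds for black-box algorithms. They show that our bound has the right order in $n$ and $\rho$ for $s=1$, that an exponential factor in $s$ is needed, and that no comparable bound holds for every $b$. Sections 4 and 5 treat extended knapsack sets and an ellipsoid with upper bounds.

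The improvement concerns the number of nominal problems, which must be solved exactly. Our preprocessing is polynomial for constant $s$ and does not involve $\mathcal X$, $c$ or $b$, but it is more expensive than listing $\Theta$.

## 2. Knapsack uncertainty

Define the *weight* $w_i=\bar\xi_ia_i$ of item $i$ and the total weight $A=\sum_{i\in N}w_i$. We may assume $\bar\xi_i>0$, since otherwise $(a_i,d_i,\bar\xi_i)$ can be replaced by $(0,0,1)$. We may also assume $A_j>0$, since otherwise constraint $j$ is void. A budget $b_j>A_j$ is equivalent to $b_j=A_j$, so the relevant budget vectors form the box

$$\mathcal B=[0,A_1]\times\dots\times[0,A_s].$$

We write $\operatorname{vol}$ for the Lebesgue measure divided by $\prod_jA_j$, so that $\operatorname{vol}\mathcal B=1$. For $\rho\ge1$, a random vector $b\in\mathcal B$ is called *$\rho$-spread* if one of the following holds:

- $b$ has a density bounded by $\rho/\prod_jA_j$;
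- all $w_i$ are integer vectors, $b$ is integer, and each value of $b$ has probability at most $\rho/\prod_jA_j$.

The uniform distribution on $\mathcal B$ is $1$-spread. For integer weights, so is the uniform distribution on $\mathcal B\cap\mathbb Z^s$. The components of $b$ need not be independent.

We fix an exact nominal solver whose answer depends only on the cost vector it receives. Thus $x^\theta$ does not depend on $b$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $\mathcal X,c,d,a,\bar\xi$.*

1. *For every $b\in\mathcal B$, Algorithm 1 below solves $CO_d(\mathcal U_{knap}(b))$ exactly. After preprocessing, it solves one nominal problem and one linear program for each element of a subset $\Theta(b)\subseteq\Theta$.*
2. *If $b$ is $\rho$-spread, then*
$$\mathbb E\,|\Theta(b)|\le C^s\rho\,\log\Big(2+\frac{n}{s\rho^{1/s}}\Big).$$
3. *The preprocessing depends only on $a,d,\bar\xi$. It takes polynomial time when these data are rational and $s$ is constant.*

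The proof has two ingredients. First, we define regions of $\mathbb R^s$ that one nominal problem can discard, except for a set of budgets no larger than the region itself. Second, we arrange such regions in logarithmically many layers, each of total volume $2^{O(s)}$.

### 2.1. Discarding a region with one nominal problem

For $\beta\in\mathbb R^s_+$, linear programming duality gives

$$V(\beta):=\max_{\xi\in\mathcal U_{knap}(\beta)}d^T\xi=\min_{\theta\ge0}\Big(\beta^T\theta+\sum_{i\in N}\varphi_i(\theta)\Big).\tag{1}$$

The minimum is attained in $\Theta$. Indeed, the hyperplanes $a_i^T\theta=d_i$ divide $\mathbb R^s_+$ into pointed polyhedra with vertices in $\Theta$, and on each of them the function is affine and non-negative. For $\theta\in\Theta$, consider the duality gap

$$\gamma(\theta,\beta)=\beta^T\theta+\sum_{i\in N}\varphi_i(\theta)-V(\beta).$$

The function $\gamma(\theta,\cdot)$ is non-negative and convex, and every difference $\gamma(\theta,\cdot)-\gamma(\theta',\cdot)$ is affine. A *cap* is a polytope

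$$P(\theta,\epsilon)=\{\beta\in2\mathcal B:\gamma(\theta,\beta)\le\epsilon\},\qquad\theta\in\Theta,\ \epsilon\ge0,$$

which we always consider together with its label $(\theta,\epsilon)$. From $x^\theta$ we compute

$$h^\theta=\sum_{i:\ x^\theta_i=0,\ d_i>a_i^T\theta}w_i\ \in\mathcal B.$$

We call the cap $P(\theta,\epsilon)$ *active* if it contains $b+h^\theta$. Deciding this takes one nominal problem and the linear program $V(b+h^\theta)$.

The next lemma specializes standard duality and descent arguments for differences of convex functions [11, 12].

**Lemma 1.** *Let $\theta^*$ minimize $G$ over $\Theta$ and let $\beta^*=b+h^{\theta^*}$. For every $\theta\in\Theta$,*
$$\gamma(\theta,b+h^\theta)\le G(\theta)-Z^*\le\gamma(\theta,\beta^*).\tag{2}$$
*Consequently $\beta^*\in P(\theta^*,0)$, and every cap that contains $\beta^*$ is active.*

*Proof.* Let $\theta,\theta'\in\Theta$. The vector $-h^\theta$ is a subgradient at $\theta$ of the convex function $\sum_{i:x_i^\theta=0}\varphi_i$. Since $x^\theta$ is feasible for the nominal problem at $\theta'$,

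$$\begin{aligned}
G(\theta')-G(\theta)&\le b^T(\theta'-\theta)+\sum_{i\in N}\big(\varphi_i(\theta')-\varphi_i(\theta)\big)-\sum_{i:x_i^\theta=0}\big(\varphi_i(\theta')-\varphi_i(\theta)\big)\\
&\le(b+h^\theta)^T(\theta'-\theta)+\sum_{i\in N}\big(\varphi_i(\theta')-\varphi_i(\theta)\big).
\end{aligned}$$

In other words,

$$G(\theta')-G(\theta)\le\gamma(\theta',b+h^\theta)-\gamma(\theta,b+h^\theta).\tag{3}$$

By (1), we can choose $\theta'$ with $\gamma(\theta',b+h^\theta)=0$. As $G(\theta')\ge Z^*$, this gives the first inequality in (2). Applying (3) to the pair $(\theta^*,\theta)$ in place of $(\theta,\theta')$ gives the second.

The first inequality at $\theta=\theta^*$ shows that $\gamma(\theta^*,\beta^*)=0$. Both consequences follow, because $b+h^\theta\in2\mathcal B$ for every $\theta$. ∎

**Lemma 2.** *The caps have the following properties.*

(a) *Each $P(\theta,0)$ has positive volume, and $\sum_{\theta\in\Theta}\operatorname{vol}P(\theta,0)\le2^s$.*

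(b) *For $t\ge1$, $\operatorname{vol}P(\theta,t\epsilon)\le t^s\operatorname{vol}P(\theta,\epsilon)$.*

(c) *If $b$ is $\rho$-spread, a fixed cap $P$ is active with probability at most $2^s\rho\operatorname{vol}P$.*

*Proof.* (a) Let $a_i^T\theta=d_i$ $(i\in I)$ and $\theta_j=0$ $(j\in J)$ be $s$ independent equations that define $\theta$. Let $\mathbf e_j$ be the $j$-th unit vector. For coefficients $t_i,t'_j\in[0,1]$, consider

$$\beta=\sum_{i:\,d_i>a_i^T\theta}w_i+\sum_{i\in I}t_iw_i+\sum_{j\in J}t'_jA_j\mathbf e_j\ \in2\mathcal B.$$

Set $\xi_i=\bar\xi_i$ if $d_i>a_i^T\theta$, set $\xi_i=t_i\bar\xi_i$ if $i\in I$, and set $\xi_i=0$ otherwise. Then $\xi\in\mathcal U_{knap}(\beta)$ and

$$d^T\xi=\sum_i(d_i-a_i^T\theta)\xi_i+\theta^T\sum_ia_i\xi_i=\sum_i\varphi_i(\theta)+\theta^T\beta,$$

so $\gamma(\theta,\beta)=0$. Thus $P(\theta,0)$ contains a translate of the full-dimensional parallelepiped

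$$\Pi=\sum_{i\in I}[0,1)\,w_i+\sum_{j\in J}[0,1)\,A_j\mathbf e_j .$$

For $\theta\ne\theta'$, the intersection $P(\theta,0)\cap P(\theta',0)$ lies in the hyperplane where $\gamma(\theta,\cdot)=\gamma(\theta',\cdot)$. The volumes therefore sum to at most $\operatorname{vol}(2\mathcal B)=2^s$.

(b) By convexity, the homothety of ratio $1/t$ centered at a point of $P(\theta,0)$ maps $P(\theta,t\epsilon)$ into $P(\theta,\epsilon)$.

(c) The cap $P=P(\theta,\epsilon)$ is active exactly when $b\in P-h^\theta$, and this set does not depend on $b$. This settles the case of a density.

In the integer case, $h^\theta$ and the generators of $\Pi$ are integer. Let $D$ be the Lebesgue measure of $\Pi$, which is the index in $\mathbb Z^s$ of the lattice spanned by its generators. Every point of $\mathbb R^s$ lies in exactly $D$ of the sets $z+\Pi$ with $z\in\mathbb Z^s$. Integrating the indicator functions of those with $z\in P$ gives

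$$|P\cap\mathbb Z^s|\cdot D\le D\cdot\operatorname{vol}(P+\Pi)\prod_jA_j .$$

Since $P$ is convex and contains a translate of $\Pi$, we have $\operatorname{vol}(P+\Pi)\le2^s\operatorname{vol}P$. The claim follows. ∎

### 2.2. Covering small caps by few larger ones

Lemma 5 below is a variant of the economic cap covering theorem of Ewald, Larman and Rogers [13] and of Bárány and Larman [14]. Related coverings and hierarchies are used to approximate convex bodies [15, 16]. We need a version that measures caps by their volume in $\mathbb R^s$ and only uses directions in $\Theta$, so we give a proof.

**Lemma 3.** *If $y,y'\in P(\theta',\epsilon')$ and $z=(y+y')/2\in P(\theta,\epsilon)$, then $y\in P(\theta,2\epsilon+2\epsilon')$.*

*Proof.* Since $\gamma(\theta,\cdot)-\gamma(\theta',\cdot)$ is affine,

$$\gamma(\theta,y)+\gamma(\theta,y')=2\gamma(\theta,z)-2\gamma(\theta',z)+\gamma(\theta',y)+\gamma(\theta',y').$$

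All gaps are non-negative, so $\gamma(\theta,y)\le2\epsilon+2\epsilon'$. ∎

We use the following inequality of Milman and Pajor [17]: if a convex body $P\subset\mathbb R^s$ has its centroid at the origin, then $\operatorname{vol}(P\cap-P)\ge2^{-s}\operatorname{vol}P$.

**Lemma 4.** *Every convex body $P\subset\mathbb R^s$ contains a set $Y(P)$ of at most $6^s$ points such that, for each $y\in P$, there is $y'\in P$ with $(y+y')/2\in Y(P)$.*

*Proof.* Translate the centroid to the origin and let $Q=P\cap-P$. Let $T\subseteq P$ be a set in which no two distinct points differ by a vector of $Q$. The sets $t+Q/2$ with $t\in T$ are disjoint and lie in $\frac32P$. Each has volume at least $4^{-s}\operatorname{vol}P$, so $|T|\le6^s$.

Take $T$ maximal. Every $y\in P$ can then be written as $y=t+u$ with $t\in T$ and $u\in Q$. The point $y'=-u$ belongs to $P$, and $(y+y')/2=t/2$. Hence $Y(P)=T/2$ has the required property. ∎

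**Lemma 5.** *Let $0<v\le2^s$, and let $\mathcal C$ be a finite family of caps, each of volume less than $v$. There is a family $\mathcal F$ of at most $4^s/v$ caps, each of volume less than $20^sv$, such that every member of $\mathcal C$ is covered by at most $6^s$ members of $\mathcal F$.*

*Proof.* For each $\theta$ that labels a member of $\mathcal C$, let $\epsilon_\theta$ be the smallest number $2^p$, $p\in\mathbb Z$, for which $P_\theta:=P(\theta,\epsilon_\theta)$ has volume at least $v$. It exists because $P(\theta,\epsilon)=2\mathcal B$ for large $\epsilon$, while the volume tends to $\operatorname{vol}P(\theta,0)<v$ as $\epsilon\to0$. By minimality and Lemma 2(b),
$$v\le\operatorname{vol}P_\theta<2^sv.$$
Caps with the same $\theta$ are nested, so it suffices to cover the sets $P_\theta$.

Scan the pairs $(\theta,z)$ with $z\in Y(P_\theta)$ in order of non-increasing $\epsilon_\theta$. Keep a pair if $z+P_\theta$ is disjoint from the corresponding sets of all pairs kept so far. These sets lie in $4\mathcal B$, so at most $4^s/v$ pairs are kept. Let $\mathcal F$ consist of the caps $P(\theta,10\epsilon_\theta)$ of the kept pairs. By Lemma 2(b), their volumes are less than $20^sv$.

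Consider any scanned pair $(\theta',z')$. There is a kept pair $(\theta,z)$, possibly the same one, with $\epsilon_\theta\ge\epsilon_{\theta'}$ and
$$z'+u'=z+u\quad\text{for some }u'\in P_{\theta'},\ u\in P_\theta.$$
The midpoint of $z'$ and $u'$ equals $(z+u)/2\in P_\theta$. Lemma 3 therefore gives $z'\in P(\theta,4\epsilon_\theta)$.

Now let $y,y'\in P_{\theta'}$ have midpoint $z'$. A second application of Lemma 3 gives $y\in P(\theta,10\epsilon_\theta)$. By Lemma 4, every $y\in P_{\theta'}$ arises in this way from some $z'\in Y(P_{\theta'})$. Choosing one member of $\mathcal F$ for each such $z'$ thus covers $P_{\theta'}$. ∎

### 2.3. The algorithm

If $|\Theta|=1$, we solve the only nominal problem. Assume from now on that $|\Theta|\ge2$. Lemma 2(a) then gives $\operatorname{vol}P(\theta,0)<2^s$ for all $\theta$. Define

$$v_k=2^s\,20^{-ks},\qquad L=\Big\lceil\tfrac1s\log_{20}|\Theta|\Big\rceil .$$

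The preprocessing builds a directed acyclic graph whose nodes are caps. It has one *leaf* $P(\theta,0)$ for each $\theta\in\Theta$. The *rank* of this leaf is the largest $k\in\{0,\dots,L\}$ with $\operatorname{vol}P(\theta,0)<v_k$.

Set $\mathcal F_{L+1}=\emptyset$. For $k=L,L-1,\dots,0$, let $\mathcal C_k$ consist of $\mathcal F_{k+1}$ and the leaves of rank $k$. Apply Lemma 5 to $\mathcal C_k$ with $v=v_k$ to obtain a layer $\mathcal F_k$ of new nodes. The lemma applies because the members of $\mathcal F_{k+1}$ have volume less than $20^sv_{k+1}=v_k$. The *parents* of a member of $\mathcal C_k$ are the at most $6^s$ members of $\mathcal F_k$ chosen to cover it.

> **Algorithm 1:** Exact algorithm for $CO_d(\mathcal U_{knap}(b))$
>
> 1. Build the graph above and mark the nodes of $\mathcal F_0$. Set $\Theta(b)=\emptyset$.
> 2. While some marked node $P(\theta,\epsilon)$ has not been visited, visit it:
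>    - if $\theta\notin\Theta(b)$, compute $x^\theta$ and $V(b+h^\theta)$, and add $\theta$ to $\Theta(b)$;
>    - if $\gamma(\theta,b+h^\theta)\le\epsilon$, mark all children of the node.
> 3. **Return** $x^\theta$ for a vector $\theta$ that minimizes $G$ over $\Theta(b)$.

*Proof of Theorem 3.* **Exactness.** Let $\theta^*$ and $\beta^*$ be as in Lemma 1. We show by induction along the layers that every node containing $\beta^*$ is visited. This holds in $\mathcal F_0$. Any other such node has a parent that contains $\beta^*$. The parent is visited by induction and is active by Lemma 1, so the node is marked.

In particular, the leaf $P(\theta^*,0)$ is visited. Hence $\theta^*\in\Theta(b)$, and the output is optimal by Theorem 2.

**Number of nominal problems.** We bound the expected number of visited nodes. The graph does not depend on $b$, and a member of $\mathcal C_k$ is visited only if one of its parents is active. By Lemmas 2(c) and 5, this has probability at most

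$$6^s\cdot2^s\rho\cdot20^sv_k=240^s\rho\,v_k.\tag{4}$$

For $k\ge1$, the expected number of visited nodes in $\mathcal F_k\subseteq\mathcal C_{k-1}$ is therefore at most

$$\frac{4^s}{v_k}\cdot240^s\rho\,v_{k-1}=19200^s\rho.\tag{5}$$

A leaf $P(\theta,0)$ of rank $k<L$ satisfies $v_k\le20^s\operatorname{vol}P(\theta,0)$, and we have $v_L\le2^s/|\Theta|$. By (4) and Lemma 2(a), the expected number of visited leaves is at most

$$240^s\rho\sum_{\theta\in\Theta}\Big(20^s\operatorname{vol}P(\theta,0)+\frac{2^s}{|\Theta|}\Big)\le240^s\rho\,(40^s+2^s)\le19200^s\rho .$$

Let $k_0=\lceil\frac1s\log_{20}\rho\rceil$. Since $|\mathcal F_k|\le2^s20^{ks}$, the layers with $k\le k_0$ contain at most $2\cdot40^s\rho$ nodes in total. Using (5) for the other layers, we obtain

$$\mathbb E\,|\Theta(b)|\le2\cdot40^s\rho+19200^s\rho\,\big(1+\max(0,L-k_0)\big).$$

Finally, $|\Theta|\le\binom{n+s}s\le(3+3n/s)^s$ and $\rho\ge1$ give

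$$L-k_0\le1+\log_{20}\Big(3+\frac{3n}{s\rho^{1/s}}\Big),$$

which proves the bound.

**Preprocessing.** Let $s$ be constant and the data rational. The graph has $O(|\Theta|)$ nodes. By (1), each cap is described by at most $|\Theta|+2s$ inequalities in $\mathbb R^s$. In fixed dimension, its volume and centroid can be computed in polynomial time by triangulation.

The caps $P(\theta,\epsilon)$ with a given $\theta$ are the slices of a rational polyhedron in $\mathbb R^{s+1}$. Their volume is thus a piecewise polynomial function of $\epsilon$, with breakpoints and coefficients of polynomial size. Hence $\epsilon_\theta$ has polynomial size and can be found in polynomial time.

The set $T$ of Lemma 4 is built greedily in a constant number of steps. Each step seeks a point of $P$ outside a constant number of translates of $Q$. This is done by enumerating one violated inequality per translate and solving a linear program. The disjointness tests of Lemma 5 are also linear programs. ∎

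Two special cases are worth stating.

**Corollary 1.** *If the budgets are independent and $b_j$ is uniform on a subinterval of $[0,A_j]$ of length $\sigma A_j$, then Algorithm 1 solves at most $(C/\sigma)^s\log(2+\sigma n/s)$ nominal problems in expectation.*

*Proof.* Take $\rho=\sigma^{-s}$. ∎

**Corollary 2.** *Fix $\mathcal X,c,d$. On average over $\Gamma\in\{0,\dots,n\}$, Algorithm 1 solves $CO_d(\mathcal U_\Gamma)$ with $O(\log n)$ nominal problems. On average over any $m$ of these values, it uses $O\big(\frac nm\log(m+2)\big)$ nominal problems.*

*Proof.* Here $s=1$, $w_i=1$ and $A=n$. Take $\rho=\max(1,n/m)$. ∎

## 3. Lower bounds

An *exact black-box algorithm* knows $c,d,a,\bar\xi,b$ and accesses $\mathcal X$ only through an exact nominal solver. It may submit arbitrary cost vectors, chosen adaptively. It must return an optimal robust solution for every $\mathcal X$ and every such solver. All our lower bounds rest on the following observation.

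**Lemma 6.** *Fix an instance. Let $\mathcal Y\subseteq\{0,1\}^n$ consist of vectors whose robust costs are smaller than $Z^*$. Suppose that the sum of any two distinct members of $\mathcal Y$ is also the sum of two members of $\mathcal X$. Then every exact black-box algorithm makes at least $|\mathcal Y|$ calls on this instance.*

*Proof.* For any cost vector $f$, the assumption on sums implies that at most one $y\in\mathcal Y$ satisfies $f^Ty<\min_{x\in\mathcal X}f^Tx$. After fewer than $|\mathcal Y|$ calls, there is thus a vector $y\in\mathcal Y$ such that all answers are also valid for $\mathcal X\cup\{y\}$. The algorithm returns the same member of $\mathcal X$ for both feasibility sets, and this answer is wrong for the second. ∎

The first bound matches Theorem 3 for $s=1$.

**Theorem 4.** *Let $r\ge1$ be an integer, let $m\ge4$ be a power of two, and let $n=192rm$. There exist $\mathcal X,c,d$ such that, for every $\Gamma\in[n/4,n/4+m]$, every exact black-box algorithm for $CO_d(\mathcal U_\Gamma)$ makes at least $r(\log_2m-1)$ calls.*

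*Proof.* Let $R=16r$ and $K=3Rm=n/4$. We use three kinds of items:

- $K$ *ladder items*, with deviations $2^0,\dots,2^{K-1}$ and $c_i=-d_i$;
- $K$ *fillers*, with deviation $2^K$ and $c_i=-d_i$;
- for each $k\in\{1,\dots,K\}$, a *pair* of items, each with deviation $0$ and cost $2^{k-2}$.

Write $\Gamma=K+u$ with $u\in[0,m]$. Consider a solution that contains the whole ladder, $f$ fillers, and pair items of total cost $\alpha$. The adversary spends the budget on the largest deviations, so the robust cost is

$$\alpha-\Lambda(f-u).\tag{6}$$

Here $\Lambda(t)=0$ for $t\le0$, and on $[0,K]$ the function $\Lambda$ linearly interpolates the values $2^t-1$ at the integers. It is non-decreasing and satisfies $\Lambda(t)\le2^{t+1}$.

Let $\mathcal X$ contain all binary vectors whose robust cost is at least $-2^{R(m-u)}$ for every $u\in[0,m]$. This set contains the zero vector and does not depend on the budget. Define

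$$E=\{2^pj:\ p,j\in\mathbb Z,\ 5\le p\le\log_2m+3,\ r\le j<2r\}.$$

The set $E$ consists of $r(\log_2m-1)$ even integers in $[2R,Rm]$. Consecutive elements have the form $2^pj$ and $2^p(j+1)$ with $j+1\le2r$. Hence

$$\tau-\tau'\ge\frac{\tau}{2r}=\frac{8\tau}R\qquad\text{for all }\tau>\tau'\text{ in }E.\tag{7}$$

Fix the actual budget $K+u_0$ and let $q=\lceil u_0\rceil$. For $\tau\in E$, put $k=R(m-q)+\tau$, so that $k+q\le K$. Let $y^\tau$ contain the ladder, the first $k+q$ fillers, and both items of pair $k$. By (6), its robust cost at $u_0$ is at most

$$2^{k-1}-(2^k-1)<-2^{k-2}\le-2^{R(m-u_0)},$$

where we used $\tau\ge2R\ge R+2$. Thus $y^\tau$ is better than every member of $\mathcal X$.

Now take $\tau>\tau'$ in $E$, with corresponding indices $k>k'$. As $k-k'$ is even, we can write $y^\tau+y^{\tau'}=z+z'$, where each of $z,z'$ contains the ladder, $(k+k')/2+q$ fillers, and one item from each of the pairs $k$ and $k'$. For any $u\in[0,m]$, their robust costs are at least

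$$2^{k-2}-2^{t+1},\qquad\text{where } t=\tfrac{k+k'}2+q-u .$$

If $t\le k-3$, this is non-negative. Otherwise, (7) and $\tau\ge2R$ give

$$q-u>\frac{\tau-\tau'}2-3\ge\frac{4\tau}R-3\ge\frac{5\tau}{2R}.$$

It follows that $(R-1)(q-u)\ge\tau\ge\frac{\tau+\tau'}2+1$, and hence

$$t+1=R(m-q)+\tfrac{\tau+\tau'}2+1+(q-u)\le R(m-u).$$

In both cases the robust costs are at least $-2^{R(m-u)}$. Therefore $z,z'\in\mathcal X$, and Lemma 6 applies to $\{y^\tau:\tau\in E\}$. ∎

The uniform distribution on the interval of Theorem 4, or on its integer points, is $\rho$-spread with $\rho=n/m$. The lower bound then reads $\Omega(\rho\log(n/\rho))$. For $r=1$, the interval contains a constant fraction of all budgets, so the average over all budgets is $\Omega(\log n)$. Both bounds of Corollary 2 are therefore of optimal order.

The next result shows that the factor $C^s$ cannot be made subexponential, even for $\rho=1$.

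**Proposition 1.** *For $s\ge20$ and $n=2s$, there exist $\mathcal X,c,d,a,\bar\xi$ with the following property. If $b$ is uniform on $\mathcal B$, then with probability at least $1-\exp(-s/80)$ every exact black-box algorithm makes at least $\exp(\lfloor s/20\rfloor/8)$ calls.*

*Proof.* For each $j$, create a block of two items with $a_i=\mathbf e_j$, $\bar\xi_i=1$, $d_i=2$ and $c_i=-1$. Let $\mu_j=\min(0,2b_j-2)$. Block $j$ contributes $0$, $\mu_j+1$ or $2b_j-2$ to the robust cost when zero, one or two of its items are selected.

Let $p=\lfloor s/20\rfloor$, and let $\mathcal X$ contain the vectors that select exactly one item in at least $p/4$ blocks. Then $Z^*\ge\sum_j\mu_j+p/4$.

Each $b_j$ is uniform on $[0,2]$. By Chernoff's bound, with the stated probability there are $p$ blocks with $|b_j-1|\le1/10$. By Hoeffding's inequality, a Hamming ball of radius $p/4$ in $\{0,1\}^p$ has at most $2^p\exp(-p/8)$ points. A greedy choice therefore gives at least $\exp(p/8)$ words at pairwise distance at least $p/4$.

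For each word, define a vector in which the $p$ chosen blocks are empty or full according to the word. Every other block is empty or full, whichever is cheaper. The robust cost of this vector is at most $\sum_j\mu_j+p/5<Z^*$.

Given two such vectors, split the two items of every block on which they differ between the two vectors. This yields two members of $\mathcal X$ with the same sum, so Lemma 6 applies. ∎

For completeness, we check that the averaging in Theorem 3 cannot be dropped.

**Proposition 2.** *For $m\ge2$ and $n=2ms$, there is an instance with $b=(1,\dots,1)$ on which every exact black-box algorithm makes at least $(n/(2s))^s$ calls.*

*Proof.* For each $k\in\{1,\dots,m\}$, block $j$ contains two items of type $k$, with $a_i=\mathbf e_j$, $\bar\xi_i=1$, $d_i=2k$ and $c_i=-k$. Selecting two items of types $k$ and $k'$ in a block contributes $|k-k'|$ to the robust cost.

Among the vectors with two items in every block, let $\mathcal Y$ contain the $m^s$ vectors of robust cost zero, and let $\mathcal X$ contain the others. Given two distinct members of $\mathcal Y$, exchange one item in a block where they differ. This yields two members of $\mathcal X$ with the same sum, so Lemma 6 applies. ∎

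## 4. Extended knapsack uncertainty

In the extended model of [2, Section 3], the adversary chooses a vector $\eta$ in

$$\mathcal U_{ext}(b)=\Big\{\eta\in\mathbb R^\ell:\ \sum_{l=1}^\ell a_l\eta_l\le b,\ 0\le\eta\le\bar\eta\Big\}.$$

We keep the assumption made there that the indices are partitioned into sets $L_1,\dots,L_n$ and that item $i$ costs $c_i+\sum_{l\in L_i}d_l\eta_l$, with $d_l\ge0$. Proposition 3 of [2] solves this problem with $O(s^s\ell^s)$ nominal problems. We define $\mathcal B$ and $\rho$-spread vectors from the weights $\bar\eta_la_l$.

**Proposition 3.** *Under the partition assumption, there is an exact algorithm for the extended problem that solves $2^{O(s)}\rho\log(n+\ell)$ nominal problems in expectation when $b$ is $\rho$-spread.*

*Proof.* For each $l\in L_i$, add a binary variable that is constrained to equal $x_i$. Give it nominal cost zero and data $(a_l,d_l,\bar\eta_l)$. Give the original variables zero weight and zero deviation. This is an equivalent problem with knapsack uncertainty and $n+\ell$ variables. Minimizing a linear function over its feasibility set is one problem $CO$, so Theorem 3 applies. ∎

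## 5. Ellipsoid with upper bounds

Following [2, Sections 4 and 5], we can use an extended knapsack set to approximate

$$\mathcal U_{ball}^{box}(b)=\{\xi\in\mathbb R^n:\ \|\xi\|_2^2\le b,\ 0\le\xi\le\bar\xi\}.$$

The scheme of [2] uses $O(n^2/\delta)$ nominal problems for accuracy $1+\delta$. It works for every radius and accepts approximate solvers. With an exact solver and a random radius, the count becomes logarithmic. Let $A=\|\bar\xi\|_2^2$.

**Proposition 4.** *Let $c\ge0$ and $\delta,\sigma\in(0,1)$. Suppose that $b$ takes values in $[\sigma A,A]$ and has density at most $\rho/A$. Then a $(1+\delta)$-approximate solution to $CO_d(\mathcal U^{box}_{ball}(b))$ can be found by solving exactly, in expectation, $O\big(\rho\log\frac{n}{\delta\sigma}\big)$ nominal problems.*

*Proof.* Let $m=\lceil2/(\delta\sqrt\sigma)\rceil$. For $i\in N$ and $1\le k\le m$, introduce $\eta_{ik}\in[0,1]$ with deviation $d_i\bar\xi_i/m$ and weight $(2k-1)\bar\xi_i^2/m^2$. The total weight is $A$. Let $F_m(x)$ be the robust cost in this extended model with budget $b$, and let $F(x)$ be the true robust cost.

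We have $\sum_k(2k-1)\eta_{ik}\ge(\sum_k\eta_{ik})^2$. Indeed, for a given sum the left side is smallest when the variables are filled in order, and it then linearly interpolates the square function. A feasible $\eta$ thus gives a feasible vector $\xi_i=\bar\xi_i\sum_k\eta_{ik}/m$, so $F_m\le F$.

Conversely, rounding each component of a feasible $\xi$ down to a multiple of $\bar\xi_i/m$ gives a feasible $\eta$. Since $\sqrt\sigma\,\bar\xi\in\mathcal U^{box}_{ball}(b)$ and $c\ge0$,

$$F(x)-F_m(x)\le\frac1m\sum_id_i\bar\xi_ix_i\le\frac{F(x)}{m\sqrt\sigma}\le\frac\delta2F(x).$$

A minimizer of $F_m$ is therefore within a factor $(1-\delta/2)^{-1}\le1+\delta$ of the optimum. We compute one by Proposition 3 with $s=1$ and $\ell=nm$. ∎

## 6. Conclusion

For a constant number $s$ of knapsack constraints, exact black-box robust optimization needs $\Theta(n^s)$ nominal problems for the worst budget vector. We have shown that, for every choice of the remaining data, $O(\log n)$ of them suffice on average over the budgets. This order is optimal already for one constraint.

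Three questions remain open. The constant $C$ given by our proof is large, and we do not know its best value. Our graph is built in full before the search, so it would be useful to generate only the part that is visited. Finally, Lemma 1 relies on exact nominal solutions, and we do not know whether a similar saving can preserve the ratio of an approximate solver.

## References

[1] D. Bertsimas, M. Sim, Robust discrete optimization and network flows, Math. Program. 98 (2003) 49–71.

[2] M. Poss, Robust combinatorial optimization with knapsack uncertainty, Discrete Optim. 27 (2018) 88–102.

[3] E. Álvarez-Miranda, I. Ljubić, P. Toth, A note on the Bertsimas & Sim algorithm for robust combinatorial optimization problems, 4OR 11 (2013) 349–360.

[4] T. Lee, C. Kwon, A short note on the robust combinatorial optimization problems with cardinality constrained uncertainty, 4OR 12 (2014) 373–378.

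[5] M. Goerigk, S. Lendl, Robust combinatorial optimization with locally budgeted uncertainty, arXiv:2008.12076.

[6] K. Elbassioni, Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations, arXiv:1907.06786.

[7] C. Hansknecht, A. Richter, S. Stiller, Fast robust shortest path computations, in: ATMOS, 2018, article 5.

[8] C. Büsing, T. Gersing, A. M. C. A. Koster, A branch and bound algorithm for robust binary optimization with budget uncertainty, Math. Program. Comput. 15 (2023) 269–326.

[9] A. Rubinstein, J. Zhao, Budget-smoothed analysis for submodular maximization, arXiv:2102.05782.

[10] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006) 855–881.

[11] J. F. Toland, Duality in nonconvex optimization, J. Math. Anal. Appl. 66 (1978) 399–415.

[12] T. Pham Dinh, H. A. Le Thi, Convex analysis approach to d.c. programming: theory, algorithms and applications, Acta Math. Vietnam. 22 (1997) 289–355.

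[13] G. Ewald, D. G. Larman, C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

[14] I. Bárány, D. G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[15] S. Arya, G. D. da Fonseca, D. M. Mount, Economical convex coverings and applications, arXiv:2303.08349.

[16] A. Abdelkader, D. M. Mount, Convex approximation and the Hilbert geometry, arXiv:2607.28885.

[17] V. D. Milman, A. Pajor, Entropy and asymptotic geometry of non-symmetric convex bodies, Adv. Math. 152 (2000) 314–335.
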